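# TOPOLOGICAL REGULARITY OF INPUT-OUTPUT MAPS AT CRITICAL CONTROLS

Claude

*Autonomous unpublished manuscript*

*We prove that the input-output map of a smooth system with $L_\infty$ controls is a projection, in suitable continuous coordinates, near any control at which no multiplier satisfies the Legendre condition. The hypothesis is also necessary if the conclusion is to hold for all nearby systems. For autonomous control-affine systems with continuous controls, it suffices that no multiplier satisfy the Goh condition. We also show that the quasi-extremality index is at most $-\ell\le0$ exactly when all nearby systems have a local lifting property for $\ell$-parameter families of end points.*

## INTRODUCTION

Agrachev and Gamkrelidze [1] attach to a control $\tilde u$ of a smooth system its quasi-extremality index $\kappa$, and compute it from the input-output map $F$. Let $F'$ be the differential of $F$ at $\tilde u$, $k$ its corank, and $F'':\ker F'\to\operatorname{coker}F'$ the Hessian. A *multiplier* is a nonzero covector $\psi$ annihilating $\operatorname{im}F'$. Then
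$$\kappa=k-\min_\psi\operatorname{ind}(\psi F''),\tag{1}$$
where the minimum is over multipliers, ind is the negative Morse index, and $\kappa=-\infty$ if $k=0$. Formula (1) may serve as the definition of $\kappa$ below.

The value $-\infty$ is shared by the regular points of $F$ and by the critical points at which all the indices are infinite. Can these two kinds of points be told apart topologically? And what do the finite negative values of $\kappa$ say about the topology of $F$?

Section 1 answers the second question. The number $-\kappa$ is the largest number of parameters for which families of end points lift locally to families of controls, for all nearby systems.

Section 2 contains the main result, a topological implicit function theorem at critical points of any corank. If no multiplier satisfies the Legendre condition, a local homeomorphism of the space of controls turns $F$ into a projection. If some multiplier does satisfy it, this conclusion fails for suitable arbitrarily close systems. Thus the Legendre condition, classically necessary for an extremum, is necessary for any topological singularity at all.

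Section 3 proves a sufficient condition of Goh type for affine systems with continuous controls. It also gives an example showing that $\kappa=-\infty$ alone does not suffice.

The zero-parameter case of the lifting criterion is the openness criterion of [1]. Inverse function theorems with square-root estimates at critical points are surveyed in [2]. The indices of the forms $\psi F''$ are used to study the homology of level sets in [3]. The closest earlier result is that of Agrachev, Boarotto and Lerario [4]: certain singular curves of corank one, violating the Goh condition, do not affect the homotopy of sublevel sets of the sub-Riemannian energy. Homotopy lifting in integral norms under Hörmander's condition is treated in [5]. Rizzi and Rovelli [6] study small sub-Riemannian balls under the assumption that index exceeds corank. To my knowledge, neither the lifting criterion nor a topological linearization at critical controls has been obtained before.

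Two ideas are borrowed. Pushing a family down along negative directions of a Hessian is familiar from index estimates in min-max theory [7]. The infinite triangular substitution in Section 2 was suggested by Toruńczyk's factor theorem [8].

We use two classical selection theorems.

**(M)** (Michael [9, Theorem 1.2]). Let $X$ be paracompact, of covering dimension at most $\ell$. Let $\varphi$ be a lower semicontinuous map from $X$ to the nonempty closed $(\ell-1)$-connected subsets of a complete metric space. If its values form an equi-$LC^{\ell-1}$ family, then $\varphi$ has a continuous selection.

**(BG)** (Bartle–Graves [10]). If $S$ is a closed subspace of a Banach space $E$, there is a continuous map $\beta:E\to E$, constant on cosets of $S$, with $\beta(0)=0$ and $u-\beta(u)\in S$.

## 1. Lifting of End Points

**1°.** Consider the system
$$\dot x=f_t(x,u),\qquad x\in M^n,\quad u\in U,\quad t\in[0,T],\quad x(0)=x_0,\tag{2}$$
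where $U$ is a manifold of dimension $r\geq1$ without boundary. We assume that $f$ is measurable in $t$ and smooth in $(x,u)$, with every derivative bounded on compact sets uniformly in $t$. These bounds are the seminorms defining the topology on systems.

Fix $\tilde u\in L_\infty([0,T];U)$ whose trajectory exists on $[0,T]$, and put $F(u)=x(T)$. The input-output map of another system $g$ is denoted by $G$.

We choose coordinates as follows. The exponential map of a metric on $U$, together with measurable orthonormal frames along $\tilde u$, identifies the controls near $\tilde u$ with a ball about $0$ in $E=L_\infty([0,T];\mathbb R^r)$. We carry the state from time $t$ to time $T$ by the flow of $\tilde u$, and use a chart centered at $F(\tilde u)$. The system becomes $\dot z=f_t(z,v)$, $z(0)=0$, with $f_t(z,0)=0$. Hence
$$f_t(z,v)=L_tv+Q_t(v)+B_t(z,v)+O\big(|v|(|z|^2+|v|^2)\big),$$
where $L_t$ is linear, $Q_t$ is quadratic and $B_t$ is bilinear.

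Write $\|\cdot\|$ for the norm of $E$ and $\|\cdot\|_p$ for that of $L_p$. Since $z(t)=\int_0^tL_\tau v\,d\tau+O(\|v\|_2^2)$, we have
$$F(v)=F'v+F^{(2)}(v)+O(\|v\|\,\|v\|_2^2),\tag{3}$$
$$F'v=\int_0^TL_tv\,dt,\qquad F^{(2)}(v)=\int_0^TQ_t(v)\,dt+\int_0^TB_t\Big(\int_0^tL_\tau v\,d\tau,\;v\Big)dt.$$
The last integral is a compact quadratic map on $L_2$. The index of $\psi F''$ is that of $\psi F^{(2)}$ on $\ker F'$. If $g$ is close to $f$, then $G$ is $C^3$-close to $F$ on a fixed ball of $E$.

**Definition 1.** Let $\ell\ge0$. The map $F$ has the *$\ell$-lifting property* at $\tilde u$ if, for every neighborhood $\mathcal O$ of $\tilde u$, there are neighborhoods $\mathcal O'$ of $\tilde u$ and $Y$ of $F(\tilde u)$ such that the following holds. Whenever $0\le i\le\ell$ and continuous maps $y:D^i\to Y$, $a:\partial D^i\to\mathcal O'$ satisfy $F\circ a=y|\partial D^i$, the map $a$ has a continuous extension $D^i\to\mathcal O$ with $F\circ a=y$.

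Here $D^i$ is the closed disk. For $\ell=0$ the property says that $\tilde u$ is not locally extremal. For constant $y$ it says that small spheres of dimension less than $\ell$ in the fibers of $F$ bound small disks in the same fibers.

**THEOREM 1.** *For an integer $\ell\ge0$ the following are equivalent.*

*(a) $\kappa\le-\ell$.*

*(b) There are neighborhoods $\mathcal G$ of $f$, $\mathcal O$ of $\tilde u$, $Y$ of $F(\tilde u)$, and a constant $C$, with the following property. For every $g\in\mathcal G$, every compact metric space $P$ of dimension at most $\ell$, and all continuous $u:P\to\mathcal O$, $y:P\to Y$, there is a continuous $\hat u:P\to E$ with*
$$G(\hat u(p))=y(p),\qquad\|\hat u(p)-u(p)\|\le C\,|y(p)-G(u(p))|^{1/2}.$$

*(c) For all systems $g$ sufficiently close to $f$, the map $G$ has the $\ell$-lifting property at $\tilde u$.*

To deduce (c) from (b), take $\mathcal O'$ to be a small ball and $Y$ a small neighborhood of $G(\tilde u)$. Extend $a$ to the disk by convexity and apply (b). The correction is small, and it vanishes on $\partial D^i$. We prove the other two implications in turn.

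**2°. Sufficiency: (a) implies (b).** We write $\tau_+=\max(\tau,0)$.

**LEMMA 1.** *Let $A$ be a quadratic form of index at least $\ell+1$ on a Euclidean space, and let $b$ be a linear form. Then the set $\{w:A(w)+(bw)_+^2<0\}$ is nonempty and $(\ell-1)$-connected.*

**Proof.** If $b=0$, the set has the homotopy type of a sphere of dimension at least $\ell$. Let $b\ne0$. The set is the increasing union of the corresponding open sets for $A+\varepsilon|w|^2$, $\varepsilon\downarrow0$. We may therefore assume that $A|\ker b$ is nondegenerate.

In suitable linear coordinates the function is then
$$|x|^2-|y|^2+\alpha\tau^2+\tau_+^2,\qquad y\in\mathbb R^j,\quad\tau=bw.$$
Contract $x$ to zero, and contract $\tau$ to zero on each half-line where $\alpha\tau^2+\tau_+^2\ge0$. This deforms the set onto $(\mathbb R^j\times I)\setminus\{0\}$, where $I$ is $\{0\}$, $(-\infty,0]$ or $\mathbb R$.

In the first case $\alpha\ge0$, so $j\ge\ell+1$, and we obtain $S^{j-1}$. In the second the set is contractible. In the third we obtain $S^j$, and $j\ge\ell$. ∎

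Assume (a). Write $\mathbb R^n=\operatorname{im}F'\oplus\mathbb R^k$, and accordingly $G=(G_1,G_2)$, $y=(y_1,y_2)$. Let $V$ be a complement of $\ker F'$ in $E$. For small $u,y$ and $g$ near $f$, the implicit function theorem gives $\nu(u,y_1)\in V$ with
$$G_1(u+\nu)=y_1,\qquad\|\nu\|\le C|y_1-G_1(u)|.$$
This proves (b) if $k=0$. For $k>0$ it remains to solve the equation
$$\Gamma(u,y):=G_2(u+\nu(u,y_1))-y_2=0.$$
Note that $|\Gamma(u,y)|\le C|y-G(u)|$.

As in [1, Lemma 4], compactness of the unit sphere of multipliers gives a finite-dimensional space $W\subset\ker F'$ on which every $\psi F''$ has index at least $k+\ell$. Give $W$ a Euclidean norm and expand
$$\Gamma(u+w,y)=\Gamma(u,y)+Jw+\Theta(w)+O(|w|^3),\qquad w\in W.$$
The linear part $J$ and the quadratic part $\Theta$ depend continuously on $(u,y,g)$. At $(0,0,f)$ the map $\Theta$ is half the Hessian restricted to $W$. Hence there are $c\in(0,1]$ and $\mu>0$ such that, throughout a neighborhood of $(0,0,f)$,
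$$|\Theta(w)|\le\mu|w|^2,\qquad\operatorname{ind}(\psi\Theta+c|\cdot|^2)\ge k+\ell\quad\text{for }|\psi|=1.$$
Put $C_1=1+\sqrt\mu+\mu$ and $\delta=c/(2C_1^2)$.

Let $u(p)$, $y(p)$ be given, and put $d(p)=|\Gamma(u(p),y(p))|$. On the open set $P_0=\{d>0\}$ define
$$\psi=\Gamma/d,\qquad bw=\langle\psi,Jw\rangle,\qquad J^\perp w=Jw-(bw)\psi,\qquad s=\sqrt{\delta d}.$$
Let $\Omega\subset P_0\times W$ be the open set given by
$$\psi\Theta(w)+c|w|^2+s^{-2}|J^\perp w|^2+4\mu c^{-2}s^{-2}(bw)_+^2<0.$$
The rank of $J^\perp$ is at most $k-1$, so the first three terms make up a form of index at least $\ell+1$. By Lemma 1, the fibers of $\Omega\to P_0$ are nonempty and $(\ell-1)$-connected.

The space $\Omega$ is completely metrizable, and these fibers are closed in it. It has a base consisting of products of open subsets of $P_0$ with balls of $W$. Consequently the fibers depend lower semicontinuously on $p$ and are equi-$LC^{\ell-1}$. By (M) there is a continuous section $w(p)$, which we normalize to unit length. It satisfies
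$$\psi\Theta(w)<-c,\qquad|J^\perp w|<\sqrt\mu\,s,\qquad bw<cs/2.$$

Set $h=s^2w/\max(s,|bw|)$. Considering the cases $|bw|\le s$ and $bw<-s$ separately, we find
$$\langle\psi,Jh+\Theta(h)\rangle\le-cs^2/2,\qquad|Jh+\Theta(h)|\le C_1s^2.$$
Therefore
$$|\Gamma+Jh+\Theta(h)|^2\le d^2(1-c\delta+C_1^2\delta^2)=d^2(1-c\delta/2).$$
The Taylor remainder is $O(d^{3/2})$. In a sufficiently small neighborhood we obtain
$$|\Gamma(u+h,y)|\le(1-c\delta/8)\,d,\qquad|h|\le\sqrt{\delta d}.$$
Extended by zero, $h$ is continuous on $P$.

Now replace $u$ by $u+h$ and repeat. The corrections are bounded by a geometric series, so the iteration stays in the required neighborhood if $\mathcal O$, $Y$ and $\mathcal G$ are small enough. Their sum $\bar w$ is continuous, $\Gamma(u+\bar w,y)=0$, and $|\bar w|\le C\sqrt d$. The family $\hat u=u+\bar w+\nu(u+\bar w,y_1)$ satisfies (b).

**3°. Necessity: (c) implies (a).** If $\kappa>-\ell$, some multiplier has index at most $k+\ell-1$. It therefore suffices to prove the following assertion. The perturbation used in it is adapted from [1].

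**Proposition 1.** *Suppose that $\operatorname{ind}(\psi F'')=m<\infty$ for a multiplier $\psi$. Arbitrarily close to $f$ there is a system for which the $i$-lifting property at $\tilde u$ fails, for some $i\le\max(m-k+1,0)$.*

**Proof.** Pair the form $\psi F^{(2)}$ with a basis of a maximal negative subspace of $\ker F'$. This gives functionals
$$\lambda_a(v)=\int_0^T\lambda_a(t)v(t)\,dt,\qquad a=1,\dots,m,$$
with bounded densities. They are independent on $\ker F'$, and $\psi F^{(2)}\ge0$ on their common kernel in $\ker F'$. If $m<k-1$, extend the list to $k-1$ functionals with bounded densities, still independent on $\ker F'$.

Choose $X_1,\dots,X_{k-1}$ spanning a complement of $\operatorname{im}F'$ in $\ker\psi$, and choose $\xi$ with $\psi\xi=1$. Add to $f_t(z,v)$ the term
$$\varepsilon|v|^2\xi+\tau\sum_{a=1}^{k-1}(\lambda_a(t)v)X_a,\qquad0<\tau\ll\varepsilon,\tag{4}$$
multiplied by a fixed cutoff equal to one near $z=0$, $v=0$. Then
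$$\operatorname{im}G'=\ker\psi,\qquad\ker G'=\ker F'\cap\ker\lambda_1\cap\dots\cap\ker\lambda_{k-1},$$
$$q(v):=\psi G^{(2)}(v)=\psi F^{(2)}(v)+(\varepsilon+O(\tau))\|v\|_2^2.$$

Let $K$ be the closure of $\ker G'$ in $L_2$. We have $q\ge\frac\varepsilon2\|v\|_2^2$ on a subspace of $K$ of codimension at most $\max(m-k+1,0)$. The spectrum of $q|K$ below $\varepsilon/2$ thus consists of at most that many eigenvalues, counted with multiplicity. Increasing $\varepsilon$ slightly, we make the operator of $q|K$ invertible. Let $i$ be its index.

By density there is a negative subspace $N\subset\ker G'$ of dimension $i$. Let $V$ be a complement of $\ker G'$ in $E$. Let $\pi:L_2\to N$ vanish on $V$ and be the $q$-orthogonal projection on $K$. The form $q$ is coercive on $K\cap\ker\pi$.

Suppose that $\|v\|$ is small, $G(v)\in\mathbb R\xi$ and $\pi v=0$. By (3), $G'v=O(\|v\|_2^2)$. Thus $v$ lies within $L_2$-distance $O(\|v\|_2^2)$ of $K\cap\ker\pi$. Using (3) again, we get
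$$\psi G(v)\ge(c_0-O(\|v\|))\|v\|_2^2\ge0$$
with $c_0>0$. Hence there is a fixed ball $\mathcal O$ such that $\pi$ does not vanish on $\mathcal O\cap G^{-1}(-\eta\xi)$ for any $\eta>0$.

If $i=0$, these sets are empty, and the $0$-lifting property fails.

If $i>0$, the implicit function theorem gives $\nu(w)\in V$, defined for small $w\in N$, such that
$$\nu(w)=O(|w|^2),\qquad G(w+\nu(w))=\big(q(w)+O(|w|^3)\big)\xi.$$
The scalar factor has a nondegenerate maximum at zero. Its level $-\eta$ gives an $(i-1)$-sphere in $G^{-1}(-\eta\xi)$, which shrinks to $0$ as $\eta\to0$. The image of this sphere under $\pi$ is not contractible in $N\setminus\{0\}$. So the sphere bounds no disk in $\mathcal O\cap G^{-1}(-\eta\xi)$. ∎

This proves Theorem 1.

## 2. Topologically Regular Controls

**1°. Definition 2.** The map $F$ is *topologically regular* at $\tilde u$ if there is a homeomorphism $H$ of a neighborhood of $\tilde u$ onto an open subset of $M\times E'$, with $E'$ a Banach space, whose first component is $F$.

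Near such a control, the fibers of $F$ are topological Banach manifolds and form a trivial family. In particular, $F$ has the $\ell$-lifting property for every $\ell$.

**Definition 3.** A multiplier $\psi$ satisfies the *Legendre condition* if $\psi Q_t\ge0$ for almost all $t$.

Multipliers are characterized by $\psi L_t=0$ almost everywhere. The Legendre condition thus says that the Hamiltonian determined by $\psi$ has a nonnegative Hessian in $u$ at its critical point $\tilde u(t)$. It does not depend on the coordinates.

**THEOREM 2.** *For system (2) with $L_\infty$ controls the following are equivalent.*

*(a) No multiplier at $\tilde u$ satisfies the Legendre condition.*

*(b) For all systems $g$ sufficiently close to $f$, including $f$ itself, the map $G$ is topologically regular at $\tilde u$.*

*When these conditions hold, one can take $E'=E$.*

For example, for $\dot x=u_1^2-u_2^2$ the cone $\{\|u_1\|_2=\|u_2\|_2\}$ is a topological manifold even at its vertex.

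The proof rests on the next proposition. Its idea is to split a variation of the control into infinitely many blocks of geometrically decreasing influence. Each block corrects the error in the end point left by its predecessors. What remains of the block after this correction is subtracted becomes a free coordinate.

**Proposition 2.** *Let $B$ be the open ball of radius $R$ about $0$ in a Banach space $E$, and let $F:B\to\mathbb R^n$ be continuous. For all large $j$, let $V_j\subset E$ be closed subspaces such that $\|\sum v_j\|=\max\|v_j\|$ for finite sums with $v_j\in V_j$.*

*Suppose there are constants $\theta\in(0,1)$ and $C\ge1$, functions $\delta_j:E\to[0,\infty)$, and continuous maps $\sigma_j:B\times\{e\in\mathbb R^n:|e|\le R\}\to V_j$ with the following properties.*

*(i) If $v\in V_j$ and $u,u+v\in B$, then $|F(u+v)-F(u)|\le C\theta^j\|v\|$.*

*(ii) $\|\sigma_j(u,e)\|\le C|e|^{1/2}$. Whenever $u+\sigma_j(u,e)\in B$,*
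$$\big|\theta^{-j}\big(F(u+\sigma_j(u,e))-F(u)\big)-e\big|\le\theta\big(\tfrac12|e|+\delta_j(u)\big).$$

*(iii) The function $\delta_j$ is invariant under translation by $V_i$ for $i\ne j$. For every $u'\in E$, $\delta_j(u)\to0$ as $j\to\infty$ and $u\to u'$.*

*Then $F$ is the first component of a homeomorphism of a neighborhood of $0$ onto an open subset of $\mathbb R^n\times E$.*

**Proof.** Choose $\rho>0$, and then $\eta\in(0,R)$, so that
$$\rho<R/2,\qquad C\rho/(1-\theta)\le R,\qquad C\sqrt\eta+\eta<\rho.$$
By (iii), there are $j_0$ and an open ball $Z$ about $0$, of radius less than $R/2$, such that $\delta_j<\eta/4$ on $Z$ for all $j\ge j_0$. From now on all indices are at least $j_0$.

Let $S$ be the closed span of the $V_j$. Its elements are the series $s=\sum s_j$ with $s_j\in V_j$ and $\|s_j\|\to0$, and $\|s\|=\max\|s_j\|$. The convergence $\|s_j\|\to0$ is uniform on compact subsets of $S$. Conversely, a map from a metric space into $S$ is continuous if its components are continuous and tend to zero uniformly on compact sets.

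By (BG), write each $u\in E$ as $b+s$, with $b=\beta(u)$ and $s\in S$.

I) *The map $H$.* On the open set $D=\{b+s:b\in Z,\ \|s\|<\rho\}$ put $y=F(u)$ and
$$u_j=b+\sum_{i<j}s_i,\qquad e_j=\theta^{-j}\big(y-F(u_j)\big),\qquad w_j=s_j-\sigma_j(u_j,e_j).\tag{5}$$
Since $u_j\to u$, condition (i) gives
$$|e_j|\le C\sum_{i\ge j}\theta^{i-j}\|s_i\|\le\frac C{1-\theta}\sup_{i\ge j}\|s_i\|.$$
Thus the $w_j$ are defined, and by (ii) they tend to zero uniformly on compact subsets of $D$. With $w=\sum w_j$, we obtain a continuous map
$$H:D\to\mathbb R^n\times E,\qquad H(u)=(F(u),\,b+w).$$

This map is injective. Indeed, $H(u)$ determines $y$, $b=\beta(b+w)$ and $w$. Then (5) determines $s_{j_0},s_{j_0+1},\dots$ successively.

II) *The inverse.* Consider the open subset of $\mathbb R^n\times E$
$$D'=\{(y,b+w):\ b\in Z,\ \ |y-F(b)|<\theta^{j_0}\eta,\ \ C\|w\|<\theta\eta/4\},$$
where $b+w$ is again the decomposition given by $\beta$. It contains $H(0)=(F(0),0)$.

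Given a point of $D'$, read (5) as a recursion:
$$u_{j_0}=b,\qquad e_j=\theta^{-j}(y-F(u_j)),\qquad s_j=w_j+\sigma_j(u_j,e_j),\qquad u_{j+1}=u_j+s_j.$$
We have $|e_{j_0}|<\eta$. Suppose that $|e_i|\le\eta$ for $i\le j$. Then $\|s_i\|\le C\sqrt\eta+\eta<\rho$ for these $i$, so both $u_j+\sigma_j(u_j,e_j)$ and $u_{j+1}$ lie in $B$. Conditions (i)–(iii) give
$$|e_{j+1}|\le\tfrac12|e_j|+\delta_j(b)+C\theta^{-1}\|w_j\|\le\eta.\tag{6}$$
The recursion therefore continues indefinitely.

The terms $\delta_j(b)$ and $\|w_j\|$ in (6) tend to zero uniformly on compact subsets of $D'$. Hence so do $e_j$ and $s_j$. It follows that $u=b+\sum s_j$ belongs to $D$ and depends continuously on the given point. Moreover, $F(u)=\lim F(u_j)=y$, so $H(u)=(y,b+w)$.

We have found a continuous right inverse of the injective map $H$ over $D'$. Thus $H$ maps the open neighborhood $H^{-1}(D')$ of $0$ homeomorphically onto $D'$. ∎

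**2°. Proof of Theorem 2.**

I) *Sufficiency.* Condition (a) is open with respect to the system. Indeed, the coefficients $L_t,Q_t$ depend continuously on the system, uniformly in $t$, and the relations $|\psi|=1$, $\psi L_t=0$, $\psi Q_t\ge0$ pass to the limit. It is therefore enough to verify the hypotheses of Proposition 2 for $F$.

For small $u$, let $z_u$ be the trajectory and let $P_u(t)$ be the transition matrix of its linearization from $t$ to $T$. The difference $\Delta=z_{u+v}-z_u$ is $O(\|v\|_1)$ and satisfies
$$\dot\Delta=\partial_zf_t(z_u,u)\Delta+f_t(z_u,u+v)-f_t(z_u,u)+O(|\Delta|^2+|v||\Delta|).$$
Consequently,
$$F(u+v)-F(u)=\int_0^T\big(L^u_tv+Q^u_t(v)+O(|v|^3)\big)dt+O(\|v\|_1^2),\tag{7}$$
where
$$L_t^u=P_u(t)\,\partial_vf_t(z_u,u),\qquad Q^u_t=\tfrac12P_u(t)\,\partial_v^2f_t(z_u,u).$$
These coefficients depend continuously on $u$ in the $L_\infty$ norm, and they equal $L_t,Q_t$ at $u=0$.

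Consider the essential values of all the functions $t\mapsto L_tv$ and $t\mapsto Q_t(v)$, $v\in\mathbb R^r$. A nonzero covector that is nonnegative on all these values would be a multiplier satisfying the Legendre condition. By (a) and the separation theorem, finitely many of the values, say $X_1,\dots,X_q$, generate $\mathbb R^n$ as a convex cone. Each $X_a$ is an essential value of either $L_tv_a$ or $Q_t(v_a)$, for some $v_a$. We call the index $a$ *linear* or *quadratic* accordingly.

Express the basis vectors of $\mathbb R^n$ and their negatives as nonnegative combinations of the $X_a$. This gives continuous functions $c_a(e)\ge0$ with
$$\sum_ac_a(e)X_a=e,\qquad\sum_ac_a(e)\le C_0|e|.$$

Put $\gamma=1/(32C_0)$. For all large $j$, choose sets $A_{aj}\subset[0,T]$ of measure $2^{-j}$, all mutually disjoint, on which the function defining $X_a$ differs from $X_a$ by less than $\gamma$. Take $R$ so small that, for $\|u\|<R$, the same holds for $L^u_tv_a$ or $Q^u_t(v_a)$, with $2\gamma$ in place of $\gamma$.

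Let $V_j$ consist of the controls supported in $\bigcup_aA_{aj}$, and let $\theta=1/2$. The supports for different $j$ are disjoint, and (i) follows from (7). On $A_{aj}$ define
$$\sigma_j(u,e)(t)=\begin{cases}c_a(e)\,v_a,&a\text{ linear},\\[2pt]\sqrt{2c_a(e)}\,\sin(\omega t)\,v_a,&a\text{ quadratic},\end{cases}$$
where the frequency $\omega=\omega_j(u)$ is still to be chosen. Clearly $\|\sigma_j\|\le C|e|^{1/2}$. By (7),
$$2^j\big(F(u+\sigma_j)-F(u)\big)-e=2^j\sum_{a\text{ quadratic}}\int_{A_{aj}}\big(\sqrt{2c_a}\,L^u_tv_a\sin\omega t-c_aX_a\cos2\omega t\big)dt+\mathcal E.\tag{8}$$
Here, uniformly in $\omega$,
$$|\mathcal E|\le4\gamma C_0|e|+O\big(|e|^{3/2}+2^{-j}|e|\big).$$
For small $R$ and large $j$ this is at most $|e|/4$.

Fix $j$ and $u$. By the Riemann–Lebesgue lemma and the continuity of $L^u$, there is a threshold such that the first term on the right of (8) has norm less than $2^{-j-1}$ for all $\omega$ above it, all $|e|\le R$, and all controls in a neighborhood of $u$. Average these thresholds by a partition of unity on $B$. The result is a continuous function $\omega_j(u)$ for which the bound holds everywhere.

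Since $\omega\mapsto\sin\omega t$ is continuous in the uniform norm, $\sigma_j$ is continuous. Conditions (ii) and (iii) now hold with $\delta_j\equiv2^{-j}$, and Proposition 2 applies.

II) *Necessity.* Let $\psi$ satisfy the Legendre condition. Perturb the system by the first term of (4) alone. Then $\psi$ remains a multiplier, and $\psi F^{(2)}$ becomes the sum of a coercive form and a compact form on $L_2$. Its index is therefore finite. By Proposition 1, a further arbitrarily small perturbation destroys one of the lifting properties, and with it topological regularity. ∎

## 3. Systems Affine in the Control

**1°.** For an affine system every multiplier satisfies the Legendre condition trivially. A substitute is the Goh condition. Consider the system
$$\dot x=f_0(x)+\sum_{i=1}^ru_if_i(x),\qquad u\in C([0,T];\mathbb R^r),\tag{9}$$
with smooth autonomous fields and the uniform norm on controls. Let $g^{u,i}_t$ be the image of $f_i$ under the flow of the control $u$ from time $t$ to time $T$.

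A multiplier at $\tilde u$ is a nonzero covector annihilating all the vectors $g^{\tilde u,i}_t(F(\tilde u))$, $1\le i\le r$. It satisfies the *Goh condition* if it also annihilates all the vectors $[g^{\tilde u,i}_t,g^{\tilde u,l}_t](F(\tilde u))$, $1\le i,l\le r$.

**THEOREM 3.** *Suppose that no multiplier at the continuous control $\tilde u$ satisfies the Goh condition. Then the input-output map of (9), defined on continuous controls, is topologically regular at $\tilde u$.*

In particular, suppose that $f_1,\dots,f_r$ and their pairwise brackets span every tangent space. Then every nonempty fiber of this map is a topological Banach manifold, singular trajectories included.

**Proof.** By hypothesis, the vectors listed above contain a basis $X_1,\dots,X_n$ of the tangent space at $F(\tilde u)$. We call $a$ a *field index* or a *bracket index* according to the type of $X_a$. By continuity, the corresponding times $t_a$ may be taken distinct and in $(0,T)$. Let $X^u_a$ be the same vectors for a control $u$, written in a chart at $F(\tilde u)$.

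Choose $\zeta,\chi\in C_c^\infty(0,1)$ with $\int\zeta=1$ and $\int(\chi'')^2=1$. For large $j$ put
$$\varepsilon=2^{-j},\qquad I_{aj}=[t_a+\varepsilon,\,t_a+2\varepsilon].$$
Let $V_j$ consist of the controls that vanish outside these intervals and have the following form on $I_{aj}$, where $t'=t-t_a-\varepsilon$ and unlisted components vanish:

- if $X_a$ comes from $f_i$, then $v_i=\alpha_a\zeta(t'/\varepsilon^2)$;
- if $X_a$ comes from $[f_i,f_l]$, then $v_i=\alpha_a\chi'''(t'/\varepsilon)$ and $v_l=\alpha'_a\chi''(t'/\varepsilon)$.

The supports for different $j$ are disjoint. The norm $\|v\|$ is comparable to the largest absolute value of the coefficients, uniformly in $j$.

The point $F(u+v)$ is the end point of the solution of $\dot z=\sum v_i(t)g^{u,i}_t(z)$, $z(0)=F(u)$. Omitting the superscript $u$ and evaluating at $F(u)$, we obtain
$$F(u+v)-F(u)=\sum_i\int v_ig^i_t\,dt+\sum_{i,l}\iint_{\tau<t}v_i(\tau)v_l(t)\,Dg^l_t\,g^i_\tau\,d\tau\,dt+O(\|v\|_1^3).$$

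Put $d_j(u)=\varepsilon+\sum_a\operatorname{osc}(u,I_{aj})$. The time derivative of $g^i_t$ is the image of $[f_0+\sum u_l(t)f_l,\,f_i]$ under the flow. It is bounded, and its oscillation on $I_{aj}$ is $O(d_j(u))$.

In the first sum, a field index contributes $\varepsilon^2\alpha_aX_a^u+O(\varepsilon^3\|v\|)$. A bracket index contributes $O(\varepsilon^2d_j(u)\|v\|)$, because $\chi''$ and $\chi'''$ are orthogonal to affine functions.

In the second sum, freezing the fields at the times $t_a$ costs $O(\varepsilon^3\|v\|^2)$. After that, each interval with a bracket index contributes exactly $\varepsilon^2\alpha_a\alpha_a'X^u_a$. All other terms are multiples of products of integrals of components of $v$ over the intervals, so they are $O(\varepsilon^4\|v\|^2)$. Thus
$$4^j\big(F(u+v)-F(u)\big)=\sum_{\text{field}}\alpha_aX_a^u+\sum_{\text{bracket}}\alpha_a\alpha'_aX_a^u+O(d_j(u)\|v\|).\tag{10}$$

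We apply Proposition 2, centered at $\tilde u$, with $\theta=1/4$. Condition (i) follows from (10). For $e=\sum e_aX_a$, define $\sigma_j(u,e)$ by $\alpha_a=e_a$ for field indices, and by
$$\alpha_a=|e_a|^{1/2},\qquad\alpha'_a=|e_a|^{1/2}\operatorname{sgn}e_a$$
for bracket indices. On a small ball, $|\sum e_a(X^u_a-X_a)|\le|e|/8$. So (ii) holds with $\delta_j$ a constant multiple of $d_j$.

Finally, elements of $V_i$ vanish on $I_{aj}$ for $i\ne j$, and the oscillation of a continuous control on $I_{aj}$ tends to zero. This gives (iii). ∎

**Remark.** Continuity of the controls is used in the last step. We make no claim about the analogue of Theorem 3 in $L_\infty$.

**2°.** By Theorem 1, $\kappa=-\infty$ implies the $\ell$-lifting property for every $\ell$. The neighborhoods may shrink as $\ell$ grows, however, and topological regularity can fail.

**Proposition 3.** *There are smooth functions $a,b$ on $[0,1]$ such that the system*
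$$\dot x=b(t)u,\qquad\dot y=a(t)x^2,\qquad x(0)=y(0)=0,\qquad u\in L_\infty[0,1],$$
*has $\kappa=-\infty$ at every control, although $F$ is not topologically regular at $u=0$.*

**Proof.** Put $\varepsilon_j=2^{-j^2}$. Let $b=\sum_{j\ge0}b_j$ and $a=\sum_{j\ge1}(-1)^ja_j$. Here $b_j$ and $a_j$ are rescaled copies of one nonnegative bump function. They have integral $\varepsilon_j$ and are supported in $(2^{-2j-1},2^{-2j})$ and $(2^{-2j},2^{-2j+1})$, respectively. The rapid decay of $\varepsilon_j$ makes $a$ and $b$ smooth.

Define $\xi_j(u)=\varepsilon_j^{-1}\sum_{i\ge j}\int b_iu\,dt$. Then
$$F(u)=\Big(\xi_0,\ \sum_{j\ge1}(-1)^j\varepsilon_j^3\xi_j^2\Big),\qquad|\xi_j|\le2\|u\|.$$
The map $\xi:L_\infty\to\ell_\infty$ has a linear right inverse of norm at most $2$. It is obtained by setting $u=\xi_j-(\varepsilon_{j+1}/\varepsilon_j)\xi_{j+1}$ on the support of $b_j$, and $u=0$ elsewhere.

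A control is therefore critical only if $\xi_j=0$ for all $j\ge1$. At such a control the corank is one, and both the Hessian and its negative have infinite index. Hence $\kappa=-\infty$ everywhere.

Suppose that $F$ is topologically regular at $0$. Then there is $R>0$ such that the part of any fiber in the ball of radius $R$ can be contracted within that fiber inside the unit ball.

Consider the fiber over $(0,\eta_J)$, where $\eta_J=8\varepsilon_{2J+2}^3$. Since $4\sum_{j>J}\varepsilon_{2j}^3<\eta_J$, the map $\pi_J=(\xi_2,\xi_4,\dots,\xi_{2J})$ does not vanish on this fiber in the unit ball.

The fiber contains the image, under the right inverse of $\xi$, of the ellipsoid
$$\sum_{j=1}^J\varepsilon_{2j}^3\xi_{2j}^2=\eta_J,\qquad\text{all other }\xi_i=0.$$
This sphere lies in the ball of radius $2(\eta_J/\varepsilon_{2J}^3)^{1/2}$, which is less than $R$ for large $J$. But its image under $\pi_J$ is not contractible in $\mathbb R^J\setminus\{0\}$. This is a contradiction. ∎

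## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," Itogi Nauki Tekh., Ser. Sovrem. Probl. Mat., Nov. Dostizh., **35**, 109–134 (1989).
2. A. V. Arutyunov, "Smooth abnormal problems in extremum theory and analysis," Russian Math. Surveys, **67**, No. 3, 403–457 (2012).
3. A. A. Agrachev, "The topology of quadratic mappings and Hessians of smooth mappings," J. Soviet Math., **49**, No. 3, 990–1013 (1990).
4. A. A. Agrachev, F. Boarotto, and A. Lerario, "Homotopically invisible singular curves," Calc. Var. Partial Differential Equations, **56** (2017).
5. F. Boarotto and A. Lerario, "Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry," Comm. Anal. Geom., **25** (2017).
6. L. Rizzi and G. Rovelli, "Topology and regularity of small sub-Riemannian balls under an index condition," arXiv:2610.38962 (2026).
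7. A. C. Lazer and S. Solimini, "Nontrivial solutions of operator equations and Morse indices of critical points of min-max type," Nonlinear Anal., **12**, 761–775 (1988).
8. H. Toruńczyk, "Absolute retracts as factors of normed linear spaces," Fund. Math., **86**, 53–67 (1974).
9. E. Michael, "Continuous selections. II," Ann. of Math., **64**, 562–580 (1956).
10. R. G. Bartle and L. M. Graves, "Mappings between function spaces," Trans. Amer. Math. Soc., **72**, 400–413 (1952).
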